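# Fast Rates for Performative Stability with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed predictors change the populations on which they are later evaluated. Farina and Perdomo showed that, under any such feedback, the uniform mixture over the iterates of a no-regret algorithm is approximately performatively stable. Their high-probability rate is at best $1/\sqrt T$, and they asked whether $\widetilde O(1/T)$ is possible. We show that their mixture can fail to attain this rate, and we give a new reduction that attains it. For any bounded loss, regret $R_T$ yields a stability gap of $O(R_T\log(N/\delta)/T)$ with probability $1-\delta$, where $N$ is a covering number. No convexity or curvature is assumed. A second reduction needs no cover. We also determine the sample complexity of stability, up to constants, for strongly convex losses and for linear regression in dimension $d\gtrsim\log(1/\varepsilon)$. In regression, performativity costs a factor of $\Theta(\log(1/\varepsilon))$ over supervised learning at constant confidence.

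## 1 Introduction

A prediction about people is often also an intervention. A credit score changes how applicants behave, and a dropout forecast changes which students receive help. An institution that retrains its model therefore learns from data that its earlier models helped create.

Perdomo, Zrnic, Mendler-Dünner and Hardt [PZMH20] formalized this loop as *performative prediction*. They called a model *stable* if it is optimal on the data it induces. A single stable model may not exist, and it can be PPAD-hard to find when it does [ACPSY26]. Farina and Perdomo [FP26a] overcame both obstacles by randomizing over the iterates of an online algorithm.

Their fast rates, however, hold only after averaging over every dataset the institution might have collected. The institution collects just one. For the mixture built from that dataset, their guarantee contains a $1/\sqrt T$ term, however small the regret is. This paper explains why that term appears and how to remove it.

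### 1.1 Contributions

Deploying a model $\theta\in\Theta$ produces data $z\sim\mathcal D(\theta)$, where the distribution map $\mathcal D$ is unknown and arbitrary. For a loss $\ell$, write $L_P(\theta)=\mathbb E_{z\sim P}\,\ell(z;\theta)$.

**Definition 1.** A mixture $\mu$ over models is *$\varepsilon$-stable* if
$$\operatorname{Gap}(\mu):=\sup_{u\in\Theta}\ \mathbb E_{\theta\sim\mu}\big[L_{\mathcal D(\theta)}(\theta)-L_{\mathcal D(\theta)}(u)\big]\le\varepsilon .$$

Our main result assumes no more than the high-probability theorem of [FP26a].

**Theorem 1 (Informal).** *Suppose a bounded loss admits a deterministic online algorithm with regret $R_T\ge1$, and has a cover of size $N$ at scale $R_T/T$. Then there is a learner that, for every distribution map, uses $T$ samples and with probability $1-\delta$ returns a mixture with*
$$\operatorname{Gap}(\mu)\lesssim \frac{R_T}{T}+\min\left\{\frac{R_T\log(N/\delta)}{T},\ \sqrt{\frac{\log(N/\delta)}{T}}\right\}.$$

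For Lipschitz losses on a bounded subset of $\mathbb R^d$, polylogarithmic regret therefore always gives the rate $\widetilde O(1/T)$ with high probability. The learner has to change to achieve this. Example 1 shows that the retraining and gradient descent mixtures of [FP26a] can have gap $\Omega(1/\sqrt T)$ with constant probability, even for a quadratic loss and a Lipschitz map.

The table lists the number of samples needed for gap $O(\varepsilon)$ with probability $1-\delta$. Here $n\ge1/\varepsilon$ is a horizon at which the average regret is at most $\varepsilon$.

| Loss | Previous bound | This work |
|---|---|---|
| Bounded, with a cover | $n+\varepsilon^{-2}\log(N/\delta)$ [FP26a] | $\min\{n,\varepsilon^{-2}\}\log(N/\delta)$ |
| Bounded, no cover, fixed $\delta$ | none | $n^2$ |
| Linear regression, $d\gtrsim\log(1/\varepsilon)$ | $\widetilde O(d/\varepsilon^2)$ [FP26a] | $\Theta\big((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon\big)$ |
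| Strongly convex and Lipschitz | $\widetilde O(d/\varepsilon)$ [FP26b] | $\Theta\big(\log(1/\delta)/\varepsilon\big)$ |

All of our upper bounds extend to multiplayer and stateful prediction.

### 1.2 Related Work

**Performative prediction.** Early convergence results require a weak, Lipschitz distribution map [PZMH20, MPZH20]. The closest works to ours are [FP26a] and its sequel [FP26b], which allow arbitrary maps. The sequel uses cutting planes to nearly minimize the number of deployments. It takes $\widetilde O(d/\varepsilon^2)$ samples for convex losses and $\widetilde O(d/\varepsilon)$ for strongly convex ones, and it leaves the optimal sample complexity open. We study samples and do not try to limit deployments.

**No-regret learning.** For i.i.d. data, Audibert [Aud07] showed that online-to-batch conversion can be fast in expectation and slow in probability. Wintenberger [Win17] and van der Hoeven, Zhivotovskiy and Cesa-Bianchi [HZC23] repaired this for curved losses through second-order corrections. Our weights are a correction of that kind, used within Vovk's aggregation scheme [Vov98].

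Vovk proved that constant regret against experts requires mixability, and van Erven et al. [EGMRW15] related mixability to Bernstein conditions. Lemmas 1 and 2 give a quantitative converse in this spirit, for an arbitrary model class and an arbitrary regret bound. This converse is what lets us dispense with curvature assumptions. Other borrowed techniques are credited where they are used.

## 2 Preliminaries and Technical Background

Unless stated otherwise, $\Theta$ and $\mathcal Z$ are arbitrary measurable spaces and $\ell$ takes values in $[0,1]$. Losses, maps and algorithms are assumed jointly measurable. In round $t$, the learner deploys $\theta_t$ and observes $z_t\sim\mathcal D_t:=\mathcal D(\theta_t)$. Define
$$X_t(u)=\ell(z_t;\theta_t)-\ell(z_t;u),\qquad \bar X_t(u)=L_{\mathcal D_t}(\theta_t)-L_{\mathcal D_t}(u).$$
For fixed $u$, $\bar X_t(u)$ is the conditional mean of $X_t(u)$ given the past. The uniform mixture $\mu_T$ over $\theta_1,\dots,\theta_T$ has gap $\sup_u T^{-1}\sum_t\bar X_t(u)$.

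**Definition 2.** An *$(n,R)$-algorithm* is a deterministic rule $\theta_t=A(z_1,\dots,z_{t-1})\in\Theta$ such that $\sum_{t\le n}X_t(u)\le R$ for every sequence $z_1,\dots,z_n$ and every $u\in\Theta$.

**Definition 3.** A finite set $\mathcal N\subseteq\Theta$ is a *$\tau$-cover* if for each $u\in\Theta$ some $v\in\mathcal N$ satisfies $\ell(z;v)\le\ell(z;u)+\tau$ for all $z$.

For a $G$-Lipschitz loss, an $\eta$-net is a $G\eta$-cover. The result we improve is the following.

**Theorem 2 ([FP26a]).** *The iterates of a $(T,R)$-algorithm satisfy $\sup_u\mathbb E\big[T^{-1}\sum_t\bar X_t(u)\big]\le R/T$. If $\ell$ is $G$-Lipschitz and $\mathcal N$ is an $(R/T)$-net, then with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mu_T)\le(1+G)\frac RT+2\sqrt{\frac{2\log(|\mathcal N|/\delta)}{T}}.$$

The first statement fixes the comparator before the data are drawn. The best comparator for $\mu_T$ depends on the data, and the next example shows that the difference matters.

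**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\Theta=\{|\theta|\le2\}$ and $\ell(z;\theta)=\frac12|z-\theta|^2$. Under $\mathcal D(\theta)$, let $z=(1+ib)\theta$, where $b\in\{0,1\}$ is a fair coin. The loss is bounded on the resulting data, smooth and strongly convex, and the map is Lipschitz.

Run follow-the-leader from $\theta_1=1$. Here it coincides with gradient descent with step $1/t$, and its regret is $O(\log T)$. Nevertheless, for all sufficiently large $T$,
$$\Pr\left[\operatorname{Gap}(\mu_T)\ge\frac1{10\sqrt T}\right]>\frac13 .$$

*Proof.* The running mean of the data obeys $\theta_{t+1}=(1+ib_t/t)\theta_t$. It stays in $\Theta$, because $1\le|\theta_t|^2\le\prod_{s\ge1}(1+s^{-2})=\sinh(\pi)/\pi<4$.

Put $\beta_t=b_t-\frac12$ and $\Xi=\sum_{t\le T}\beta_t\,i\theta_t$. Expanding the squares gives $\bar X_t(u)=X_t(u)-\langle\beta_t\,i\theta_t,u\rangle$. The minimum cumulative loss grows by at most $\ell(z_t;\theta_t)$ in round $t$, so $\sum_tX_t(\theta_{T+1})\ge0$. Hence
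$$T\operatorname{Gap}(\mu_T)\ge-\langle\Xi,\theta_{T+1}\rangle .$$

We have $\log(1+ib_t/t)=i/(2t)+i\beta_t/t+O(t^{-2})$, and $\sum_t\beta_t/t$ converges almost surely. Thus $Z_t:=t^{-i/2}\theta_t$ converges almost surely and, being bounded, in $L^2$.

Let $s=\lfloor T^{1/4}\rfloor$ and consider $\sum_{t\le T}\beta_t\,i\,t^{i/2}(Z_t-Z_s)$. The terms with $t<s$ contribute $O(s)$. The others are martingale differences with total second moment $o(T)$. Moreover, $\theta_{T+1}=T^{i/2}Z_s+o(1)$ and $\mathbb E|\Xi|^2\le T$. Therefore
$$-\langle\Xi,\theta_{T+1}\rangle=|Z_s|^2\sum_{t\le T}\beta_t\sin\!\big(\tfrac12\log(t/T)\big)+o_P(\sqrt T).$$
Since $\int_0^1\sin^2(\frac12\log x)\,dx=\frac14$, Lindeberg's theorem shows that the sum divided by $\sqrt T$ converges in law to $N(0,\frac1{16})$. Finally, $|Z_s|\ge1$ and $\Pr[N(0,\frac1{16})>\frac1{10}]>0.34$. ∎

## 3 High-Probability Stability from Online Algorithms

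### 3.1 Main Result

**Theorem 3.** *Suppose an $(n,R)$-algorithm exists with $R\ge1$, and let $\mathcal N$ be a $\tau$-cover. Fix $T\ge1$ and $\delta\in(0,1)$, and put $\Lambda=2\log|\mathcal N|+\log(1/\delta)$. There is a deterministic learner such that, for every distribution map, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mu_T)\le\tau+\frac{2R}{n}+\min\left\{\frac{520\,R\Lambda}{T},\ 3\sqrt{\frac\Lambda T}\right\}.$$

Theorem 1 is the case $n=T$. To describe the learner, fix $\lambda\in(0,\frac14]$ and let $\phi(x)=x/(1-\lambda x)$. Call $\theta$ a *$\kappa$-substitute* for a distribution $\pi$ on $\Theta$ if
$$\sup_z\ \mathbb E_{u\sim\pi}\,\phi\big(\ell(z;\theta)-\ell(z;u)\big)\le\kappa. \tag{1}$$

**Reciprocal weights.** Start from a prior $\pi_1$. In round $t$, deploy a $\kappa$-substitute $\theta_t$ for $\pi_t$, observe $z_t$, and update
$$\pi_{t+1}(du)\ \propto\ \frac{\pi_t(du)}{1-\lambda X_t(u)}.$$

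The proof has three steps. Low regret forces a variance bound, the variance bound supplies substitutes, and substitutes give stability. In the first two lemmas, $A$ is the $(n,R)$-algorithm of Theorem 3.

**Lemma 1.** *Let $P$ be a finitely supported distribution on $\mathcal Z$, and put $\Delta(u)=L_P(u)-\inf_\Theta L_P$. For all $u,v\in\Theta$,*
$$\mathbb E_{z\sim P}\big(\ell(z;u)-\ell(z;v)\big)^2\le\frac{64R^2}{n}+129R\big(\Delta(u)+\Delta(v)\big).$$

*Proof.* We first check that $A$ has regret at most $R$ on every sequence of length $m\le n$. Let $Q$ be the empirical distribution of the sequence, and append $n-m$ independent draws from $Q$. Taking expectations in the regret bound gives, for every $w\in\Theta$,
$$\sum_{t\le m}\ell(z_t;\theta_t)+(n-m)\inf L_Q\le nL_Q(w)+R.$$
Taking the infimum over $w$ proves the claim.

Write $W=\ell(z;u)-\ell(z;v)$ and $\Delta=\Delta(u)+\Delta(v)$, so that $|\mathbb EW|\le\Delta$. The lemma is trivial if $\Delta>1$. Otherwise, let $m\ge1$ be the largest integer with $m\le n$ and $m\Delta\le R$. Then $1/m\le1/n+2\Delta/R$.

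Run $A$ on $m$ independent draws from $P$, and let $S$ be the sum of the corresponding copies of $W$. The expected total loss of $A$ is at least $m\inf L_P$. The better of $u$ and $v$ in hindsight has expected total loss $\frac m2(L_P(u)+L_P(v))-\frac12\mathbb E|S|$. The regret bound therefore gives $\mathbb E|S|\le2R+m\Delta$. So $S_0=S-\mathbb ES$ satisfies $\mathbb E|S_0|\le4R$.

Let $s^2=\mathbb ES_0^2=m\operatorname{Var}W$. Since $|W-\mathbb EW|\le2$, we have $\mathbb ES_0^4\le3s^4+4s^2$. If $s\ge2$, Hölder's inequality gives
$$s^6\le(\mathbb E|S_0|)^2\,\mathbb ES_0^4\le64R^2s^4 .$$
Thus $s^2\le64R^2$, which also holds when $s<2$. Hence $\operatorname{Var}W\le64R^2/n+128R\Delta$. Adding $(\mathbb EW)^2\le R\Delta$ finishes the proof. ∎

**Lemma 2.** *Let $\kappa=2R/n$ if $\lambda\le1/(520R)$, and $\kappa=2R/n+2\lambda$ otherwise. Every finitely supported $\pi$ has a $\frac{15}{16}\kappa$-substitute.*

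*Proof.* Let $h(z)$ and $V(z)$ be the mean and variance of $\ell(z;u)$ under $u\sim\pi$, and set $\kappa_0=\frac58\kappa$. We claim that some $\theta$ satisfies
$$\ell(z;\theta)-h(z)\le\kappa_0-4\lambda V(z)\qquad\text{for every }z. \tag{2}$$
Suppose not. Run $A$ for $n$ rounds, answering each iterate with a point that violates (2). Let $P$ be the empirical distribution of these points. The regret bound gives
$$\inf L_P+R/n>\mathbb E_Ph+\kappa_0-4\lambda\,\mathbb E_PV .$$
In the notation of Lemma 1, this says
$$4\lambda\,\mathbb E_PV-\mathbb E_{u\sim\pi}\Delta(u)>\kappa_0-R/n. \tag{3}$$

If $\lambda>1/(520R)$, the right side of (3) is at least $\lambda$. The left side is at most $\lambda$ because $V\le\frac14$, a contradiction.

If $\lambda\le1/(520R)$, the right side equals $R/(4n)$. Averaging Lemma 1 over independent $u,v\sim\pi$ gives $\mathbb E_PV\le32R^2/n+129R\,\mathbb E_\pi\Delta(u)$. The left side is then at most $32R/(130n)<R/(4n)$, again a contradiction. This proves (2).

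Now fix $z$, and put $a=\ell(z;\theta)-h(z)$ and $c=1+2\lambda a\in[\frac12,\frac32]$. Since $\phi(x)\le x+2\lambda x^2$ on $[-1,1]$, the expectation in (1) is at most
$$ca+2\lambda V(z)\le c\kappa_0+(2-4c)\lambda V(z)\le\tfrac32\kappa_0=\tfrac{15}{16}\kappa.\qquad∎$$

**Lemma 3.** *Suppose that for each $u\in\Theta$ there is a set $B_u$ with $\pi_1(B_u)\ge p$ whose members $v$ satisfy $\ell(\cdot\,;v)\le\ell(\cdot\,;u)+\tau$. If reciprocal weights deploys a $\kappa$-substitute in every round, then with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mu_T)\le\tau+\kappa+\frac{2\log(1/p)+\log(1/\delta)}{\lambda T}.$$

*Proof.* Define
$$w_t(v)=\prod_{s\le t}\frac1{1-\lambda X_s(v)},\qquad M(v)=\prod_{t\le T}\frac{1-\lambda X_t(v)}{1-\lambda\bar X_t(v)}.$$
By (1),
$$\frac{\mathbb E_{\pi_1}w_t}{\mathbb E_{\pi_1}w_{t-1}}=1+\lambda\,\mathbb E_{v\sim\pi_t}\phi(X_t(v))\le e^{\lambda\kappa}.$$
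So $\mathbb E_{\pi_1}w_T\le e^{\lambda\kappa T}$ on every trajectory.

Each factor of $M(v)$ is positive and has conditional mean one. By Fubini's theorem and Markov's inequality, $\mathbb E_{\pi_1}M\le1/\delta$ with probability at least $1-\delta$. Work on this event.

Since $1/(1-x)\ge e^x$ for $x<1$, we have $M(v)w_T(v)\ge\exp(\lambda\sum_t\bar X_t(v))$. Also, $\bar X_t(v)\ge\bar X_t(u)-\tau$ for $v\in B_u$. Cauchy–Schwarz now gives, simultaneously for all $u$,
$$p\exp\Big(\frac\lambda2\sum_t\big(\bar X_t(u)-\tau\big)\Big)\le\mathbb E_{\pi_1}\sqrt{Mw_T}\le\sqrt{e^{\lambda\kappa T}/\delta}.$$
Taking logarithms proves the lemma. ∎

*Proof of Theorem 3.* Let $\pi_1$ be uniform on $\mathcal N$, so that $p=1/|\mathcal N|$. Lemma 2 supplies the substitutes. The left side of (1) is continuous in $\pi$ and Lemma 2 leaves slack. By compactness, a finite list of models therefore contains a $\kappa$-substitute for every $\pi$ on $\mathcal N$. Choosing the first valid one makes the learner measurable.

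With $\lambda=1/(520R)$, Lemma 3 gives the first term of the minimum. With $\lambda=\sqrt{\Lambda/(2T)}$, it gives the second, since $2\lambda+\Lambda/(\lambda T)\le3\sqrt{\Lambda/T}$. If this second value of $\lambda$ exceeds $\frac14$, then $3\sqrt{\Lambda/T}>1$ and that bound is trivial. The learner selects the better choice in advance. ∎

**Comparison to prior work.** At $n=T$, Theorem 3 recovers the high-probability bound of Theorem 2 up to constants, and improves it whenever $R^2\Lambda\ll T$. The conversion of [HZC23] assumes an exp-concave loss and an algorithm with low regret on a modified loss. Theorem 3 needs only low regret on $\ell$ itself. Its guarantee is statistical: we do not claim that substitutes can always be computed efficiently.

### 3.2 Removing the Cover

Theorem 2 gives no high-probability guarantee when $\Theta$ has no finite net. Restarting the online algorithm provides one, with no extra computation per round.

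**Theorem 4.** *Run an $(n,R)$-algorithm $A$ from scratch $n$ times, for $T=n^2$ rounds in total. For every $\Theta$, every loss with values in $[0,1]$ and every distribution map, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mu_T)\le\frac{2R+\sqrt{2\log(1/\delta)}}{n}.$$

*Proof.* Let $P_j$ be the average of the distributions $\mathcal D_t$ in run $j$, and let $j(t)$ be the run containing round $t$. Holding the real trajectory fixed, draw independent auxiliary points $z'_j\sim P_j$ and define
$$h_j(z)=\mathbb E_{z'}\,\ell\big(z;A(z'_1,\dots,z'_{j-1})\big).$$
Take expectations in the regret bound for the auxiliary sequence and multiply by $n$. On every real trajectory, and for every $u$, this gives
$$\sum_t\big(\mathbb E_{\mathcal D_t}h_{j(t)}-L_{\mathcal D_t}(u)\big)\le nR. \tag{4}$$

Put $Y_t=\ell(z_t;\theta_t)-h_{j(t)}(z_t)\in[-1,1]$. Each $h_j$ is an average of losses of models in $\Theta$, so the regret bounds for the real runs give $\sum_tY_t\le nR$. Moreover, $h_j$ is determined before run $j$ begins. By Azuma–Hoeffding, with probability at least $1-\delta$,
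$$\sum_t\big(L_{\mathcal D_t}(\theta_t)-\mathbb E_{\mathcal D_t}h_{j(t)}\big)\le nR+\sqrt{2T\log(1/\delta)}.$$
Add (4) and divide by $T$. ∎

The use of two time scales resembles the swap-regret reductions of [DDFG24, PR24]. Here the slower learner appears only in the analysis.

### 3.3 Implications

#### 3.3.1 Fast Rates for Exp-Concave Losses

For exp-concave losses, such as the squared and logistic losses on bounded domains, the mean of $\pi_t$ is a substitute.

**Corollary 1.** *Let $\Theta\subset\mathbb R^d$ be a convex body, and suppose every $e^{-\alpha\ell(z;\cdot)}$ is concave, where $0<\alpha\le1$. Run reciprocal weights with the uniform prior, $\lambda=\alpha/4$ and $\theta_t=\mathbb E_{u\sim\pi_t}u$. For $T\ge d$, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mu_T)\le\frac dT+\frac{8d\log(T/d)+4\log(1/\delta)}{\alpha T}.$$

*Proof.* For $|x|\le1$, we have $\phi(x)\le x+\alpha x^2/3\le(e^{\alpha x}-1)/\alpha$. Jensen's inequality gives $\mathbb E_{u\sim\pi_t}e^{\alpha(\ell(z;\theta_t)-\ell(z;u))}\le1$. So $\theta_t$ is a $0$-substitute.

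Following [HAK07], take $B_u=(1-\tau)u+\tau\Theta$. This set has prior mass $\tau^d$, and by convexity its members have loss at most $\ell(\cdot\,;u)+\tau$. Apply Lemma 3 with $\tau=d/T$. ∎

#### 3.3.2 Dimension-Free Guarantees for Gradient Descent

For strongly convex losses, a larger step size and a nonuniform mixture repair the failure in Example 1. We combine the weighted averaging of [LSB12] with the auxiliary-iterate argument of [NJLS09]. The analogous rate for a fixed objective is due to [HLR19].

**Theorem 5.** *Let $\Theta\subseteq\mathbb R^d$ be closed and convex. Let each $\ell(z;\cdot)$ be $\gamma$-strongly convex with subgradients of norm at most $G$, with no requirement that $\ell\le1$. Run*
$$\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\theta_t-\frac{4}{\gamma(t+1)}\nabla\ell(z_t;\theta_t)\Big),$$
*and let $\mu$ give $\theta_t$ weight proportional to $t$. For every distribution map, with probability at least $1-\delta$,*
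$$\operatorname{Gap}(\mu)\le\frac{G^2\,(40+4\log(1/\delta))}{\gamma(T+1)}.$$

*Proof.* Consider any sequence $v_t\in\Theta$ generated by this update from vectors $h_t$ of norm at most $H$. Put $D_t=\|v_t-u\|$. Since projection is nonexpansive,
$$t\langle h_t,v_t-u\rangle\le\tfrac\gamma8t(t+1)(D_t^2-D_{t+1}^2)+2H^2/\gamma.$$
Subtracting $\gamma tD_t^2/4$ makes the distance terms telescope, so
$$\sum_tt\Big(\langle h_t,v_t-u\rangle-\frac\gamma4\|v_t-u\|^2\Big)\le\frac{2H^2T}{\gamma}\qquad\text{for all }u\in\Theta. \tag{5}$$

Let $g_t=\nabla\ell(z_t;\theta_t)$, with conditional mean $\bar g_t$, and define
$$f_t(u)=\langle\bar g_t-g_t,u-\theta_t\rangle+\tfrac\gamma4\|u-\theta_t\|^2.$$
Strong convexity gives $\bar X_t(u)\le\langle g_t,\theta_t-u\rangle-\frac\gamma4\|\theta_t-u\|^2-f_t(u)$. It also bounds the diameter of $\Theta$ by $2G/\gamma$, so $\|\nabla f_t\|\le3G$ on $\Theta$.

Now let $v_t$ follow the update with $v_1=\theta_1$ and $h_t=\nabla f_t(v_t)$. For this sequence, the summand in (5) equals $t(f_t(v_t)-f_t(u))$. Applying (5) to both $(\theta_t)$ and $(v_t)$ yields
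$$\sup_u\sum_tt\bar X_t(u)\le\frac{20G^2T}\gamma-\sum_ttf_t(v_t).$$

Both $v_t$ and $\theta_t$ are determined before $z_t$ is drawn. With $s=\gamma/(2G^2T)$, Hoeffding's lemma gives
$$\mathbb E\big[e^{-stf_t(v_t)}\mid\text{past}\big]\le\exp\Big(\big(\tfrac12s^2t^2G^2-\tfrac14st\gamma\big)\|v_t-\theta_t\|^2\Big)\le1.$$
By Markov's inequality, $-\sum_ttf_t(v_t)\le\log(1/\delta)/s$ with probability at least $1-\delta$. Divide by $T(T+1)/2$. ∎

**Comparison to prior work.** Theorem 5 removes the factor $d$ from the sample bound of [FP26b], at the price of more deployments. It also removes the factor $\log T$ from the in-expectation bound of [FP26a].

## 4 Matching Lower Bounds

Consider linear regression with $\ell((x,y);\theta)=(y-\langle x,\theta\rangle)^2$, where $\Theta=[-1,1]^d$, $\|x\|_1\le1$ and $|y|\le1$. Corollary 1 applies to $\ell/4$ with $\alpha=\frac12$, so $O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ samples suffice. Without performativity, empirical risk minimization needs only $O((d+\log\frac1\delta)/\varepsilon)$ [Kol11]. The additional logarithm turns out to be necessary.

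**Theorem 6.** *Let $\varepsilon\le1/240$, $\delta\le1/2$ and $d\ge\max\{640,\,32\log(1/\varepsilon)\}$. Suppose a possibly randomized learner takes $T$ samples from adaptively chosen models and, for every distribution map, outputs an $\varepsilon$-stable mixture with probability at least $1-\delta$. Then, for a universal constant $c>0$,*
$$T\ge c\,\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$
*The mixture may use arbitrary weights and may include models that were never deployed.*

*Proof.* **The map.** Let $K=\lfloor\log_{16}(1/(15\varepsilon))\rfloor\ge1$ and $\sigma=4^{-K}$, so that $15\varepsilon\le\sigma^2<240\varepsilon$. Draw $v_1,\dots,v_K$ independently and uniformly from $\{\pm1\}^d$, and set $u_k=\sum_{j\le k}4^{-j}v_j$. In this proof, $\|w\|^2=d^{-1}\sum_iw_i^2$.

Say that $\theta$ *passes test $k$* if $\|\theta-u_k\|\le4^{-k}/2$. Under $P_k$, let $x=4^k\sigma e_i$ for a uniform coordinate $i$, and let $y\in\{\pm1\}$ have conditional mean $\langle x,u_k\rangle$. Set $\mathcal D(\theta)=P_k$, where $k$ is the first test that $\theta$ fails. If $\theta$ passes every test, let $(x,y)=(0,0)$.

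**Stability requires passing every test.** If $\theta$ first fails test $k$, then
$$L_{P_k}(\theta)-L_{P_k}(u_K)=16^k\sigma^2\big(\|\theta-u_k\|^2-\|u_K-u_k\|^2\big)\ge\sigma^2\big(\tfrac14-\tfrac19\big)>2\varepsilon.$$
Models that pass every test contribute zero. An $\varepsilon$-stable mixture must therefore give them mass at least $\frac12$.

Treat a draw from the output mixture as query $T+1$, and continue with arbitrary fixed queries. Let $t_k$ be the index of the first query that passes tests $1,\dots,k$, with $t_0=1$. Then $\Pr[t_K\le T+1]\ge\frac14$.

**Each test takes many samples.** Let $m=\lfloor d/(400\sigma^2)\rfloor$. Call $k$ *short* if $t_{k-1}<\infty$ and $t_k-t_{k-1}\le m$.

On the event $t_{k-1}<\infty$, condition on $v_1,\dots,v_{k-1}$ and on the history up to the choice of query $t_{k-1}$. Every earlier query failed one of the first $k-1$ tests, so $v_k$ is still uniform. Consider two continuations, which differ only on queries that pass those $k-1$ tests:

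- Under $\mathbb P$, such queries are answered from $P_k$. This agrees with the real process up to the choice of query $t_k$.
- Under $\mathbb Q$, they are answered with the same features but with label mean $\langle x,u_{k-1}\rangle$.

All other queries are answered by $\mathcal D$. Let $E$ be the event that one of the queries $t_{k-1},\dots,t_{k-1}+m$ passes test $k$. The conditional probability that $k$ is short is at most $\mathbb P(E)$.

Under $\mathbb Q$, the queries are independent of $v_k$. Passing test $k$ requires the signs of $\theta-u_{k-1}$ to agree with $v_k$ in at least $3d/4$ coordinates. By Hoeffding's inequality and $m+1\le d/\varepsilon\le e^{d/16}$,
$$\mathbb Q(E)\le(m+1)e^{-d/8}\le e^{-d/16}.$$

The two label means differ by $\sigma$, and the mean under $\mathbb Q$ lies in $[-\frac13,\frac13]$. Bounding KL divergence by $\chi^2$ divergence, each of the $m$ relevant samples contributes at most $9\sigma^2/8$. Data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\frac98m\sigma^2+\log2$. Hence
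$$\mathbb P(E)\le\frac{18}{400}+\frac{16\log2}{640}\le\frac1{16}.$$

By Markov's inequality, the probability that at least $K/2$ indices are short is at most $\frac18$. Some outcome therefore has $t_K\le T+1$ and fewer than $K/2$ short indices. Consequently,
$$T\ge\frac{K(m+1)}2\ge\frac{Kd}{800\sigma^2}=\Omega\Big(\frac{d\log(1/\varepsilon)}\varepsilon\Big).$$

**The confidence term.** Take two constant maps with $x=e_1$ and $y\in\{\pm1\}$ of mean $\pm2\sqrt\varepsilon$. The gaps of a mixture under them are $\mathbb E_\mu(\langle e_1,\theta\rangle\mp2\sqrt\varepsilon)^2$, which sum to at least $8\varepsilon$. The learner therefore distinguishes the maps with error at most $\delta$. Their KL divergence is at most $17\varepsilon$ per sample, so the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-17\varepsilon T}$. Combining the two lower bounds proves the theorem. ∎

The last construction is one-dimensional and strongly convex. Rescaled, it gives $T=\Omega(G^2\log(1/\delta)/(\gamma\varepsilon))$ for $\delta\le\frac18$ and sufficiently small $\varepsilon\gamma/G^2$. Thus Theorem 5 is also optimal up to constants.

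## 5 Applications to Multiplayer Performative Prediction

In the model of [NFDFR23], each of $m$ players observes data from a distribution $\mathcal D^i(\theta^1,\dots,\theta^m)$ that depends on all deployed models. Given a distribution over joint profiles, player $i$'s gap is defined as in Definition 1, using that player's own loss and comparators.

**Corollary 2.** *Suppose each player runs the learner of Theorem 3 with failure probability $\delta/m$. With probability at least $1-\delta$, every player's bound holds for the uniform mixture over the $T$ joint profiles.*

*Proof.* Lemma 3 uses one property of $\mathcal D_t$: it is the conditional law of $z_t$ given a history that determines $\theta_t$. Take this to be the joint history of all players, and apply a union bound. ∎

Theorems 4 and 5 and Corollary 1 use only the same property. They extend in the same way when the players share a horizon and mixture weights.

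## 6 Applications to Stateful Performative Prediction

Populations may also have memory [BHK22]. Let $\mathcal D_t$ be any function of $\theta_1,z_1,\dots,z_{t-1},\theta_t$. This generalizes the stateful model of [FP26a], since the population may remember its own past data as well as past models. For probability weights $p_t$ on the rounds, define the gap as $\sup_u\sum_tp_t\bar X_t(u)$.

For the reason given in Section 5, all of our upper bounds hold unchanged. In this setting, the quadratic cost of Theorem 4 is optimal up to logarithmic factors.

**Theorem 7.** *For every integer $k\ge2$, there is a linear loss on a simplex, with values in $[0,1]$, that has the following two properties.*

1. *For every $n$, there is an $(n,R_n)$-algorithm with $R_n=k+\sqrt{\frac12nk\log(8k^2(n+1))}$.*
2. *For every learner and every $T\le k^2$, there is a stateful population under which, with probability at least $\frac34$, every weighting of the rounds has gap at least $\frac38$.*

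The construction borrows one-time pads from lower bounds in adaptive data analysis [HU14], and the expert-counting method of [BPS09].

*Proof.* Let $M=8k^2$ and $H=\mathbb Z_M^k$. A *record* is a table $c:[M]\to H$ together with a secret $q\in H$. A *list* is a sequence of $J\le k$ records $(c_l,q_l)_{l\le J}$, possibly empty.

A data point of *level* $j\in[k]$ consists of:

- a list $h$ of $j-1$ records and a table $c$;
- a coordinate $i\in[k]$ and a symbol $a\in\mathbb Z_M$;
- an index $x\in[M]$ and keys $b_{j+1},\dots,b_k\in H$.

A list *accepts* this point if $J\ge j$, the list begins with $h$, and
$$c_j=c,\qquad q_j(i)=a,\qquad c_l(x)=q_l+b_l\quad\text{for }j<l\le J.$$
Models are distributions over lists, and the loss is the probability of rejection.

**Regret.** By linearity, it suffices to compete with a single list $u$. Call a round *new* if $u$ accepts its point and the level exceeds that of every previously accepted point. There are at most $k$ new rounds.

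Suppose an expert knows which rounds are new, and knows $u$'s secret at the level of the first one. After a new round of level $j$, it can recover the first $j$ records of $u$. The point supplies all of them except $q_j$. That secret is either the known one or equals $c_j(x)-b_j$, with $x$ and $b_j$ taken from the first new point.

The recovered prefix accepts every point of level at most $j$ that $u$ accepts. An expert that plays the latest such prefix therefore has total loss at most $k$ more than $u$. There are at most $(n+1)^kM^k$ such experts. Hedge has regret at most $\sqrt{(n/2)\log E}$ against $E$ experts [CL06], and its mixtures are deterministic elements of $\Theta$. This proves the first claim.

**Instability.** Draw all secrets $q_l$ and keys $b_l(x)$ independently and uniformly. Divide time into stages of $k$ rounds. At the start of stage $j$, set $c_j(x)=q_j+b_j(x)$ if index $x$ has not yet been sampled, and $c_j(x)=0$ otherwise.

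In round $i$ of stage $j$, the population draws a uniform index $x$. It emits the level-$j$ point consisting of the earlier records, $c_j$, $i$, $q_j(i)$, $x$ and $(b_l(x))_{l>j}$.

Let $u$ be the list of all records created. It accepts every point in the support of any $\mathcal D_t$ whose index is never sampled. Hence $L_{\mathcal D_t}(u)\le k^2/M=\frac18$ for all $t$.

The keys that mask $q_j$ in $c_j$ are not revealed before or during stage $j$. Thus $q_j(i)$ is uniform given the learner's view before round $i$ of that stage. The mass that $\theta_t$ assigns to lists with the correct symbol has expectation at most $1/M$.

By Markov's inequality and a union bound, this mass is at most $\frac12$ in every round with probability at least $1-2k^2/M=\frac34$. On that event, $\bar X_t(u)\ge\frac38$ for every $t$. By averaging, some fixed choice of secrets and keys achieves the same probability. ∎

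In this example, the average regret falls below $1/100$ at $n=O(k\log k)$, yet constant-accuracy stability takes $\Omega(n^2/\log^2n)$ rounds. Moreover, dividing the loss by $R_T$ at $T=k^2$ gives regret $1$ and gap $\widetilde\Omega(T^{-3/4})$. The dependence on the cover therefore cannot be deleted from the stateful version of Theorem 3.

## 7 Discussion and Future Work

Polylogarithmic regret does not by itself make an algorithm's iterates stable at a fast rate. It does force enough structure on the loss for another learner to achieve that rate, given a cover of moderate size.

Three questions remain open. Theorem 7 relies on a population with memory, so a cover-free rate of $\widetilde O(R_T/T)$ may still be possible for fixed distribution maps, where old models can be redeployed for fresh data. The reduction in Theorem 3 is not known to be computationally efficient. Finally, Theorem 6 does not determine the sample complexity of regression when $d\ll\log(1/\varepsilon)$.
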